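# No Continuous, Anonymous and Efficient Ordinal Bargaining Solution Is Definable over an O-Minimal Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley showed that two-person bargaining has no non-trivial ordinal solution. With three or more players there are ordinal solutions that are anonymous and Pareto optimal, but the known ones are built by infinite processes. This paper proves that, for continuous solutions, no finite formula can replace these processes. We work with compact, comprehensive, non-level bargaining problems, which need not be convex. We show that, for any number of players $n\ge2$, no continuous, anonymous and Pareto optimal ordinal solution is defined by a first-order formula about the feasible set. This holds even if the formula may use arithmetic, exponentiation or any other o-minimal structure on the utilities, and even if it only has to be correct on polyhedral problems. It follows that no such solution is implemented in pure subgame perfect equilibrium by a definable procedure with a fixed number of stages. For $n\ge3$ we also prove two matching positive results. Iterating one definable step to its fixed point gives a solution with all the required properties, and a single formula is enough if one player may be treated differently from the others.

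## 1. Introduction

In the model of Nash (1950), a bargaining problem is a set of feasible utility vectors together with a disagreement point, and a solution selects one feasible vector. The classical solutions have short definitions. Nash maximizes a product, and Kalai and Smorodinsky (1975) and Kalai (1977) intersect the Pareto surface with a ray. All three depend on the numerical scales in which preferences are expressed. A solution that depends only on the players' orderings is called *ordinal*.

Shapley (1969) proved that with two players no ordinal solution improves strictly on disagreement for both. He later found an anonymous and efficient ordinal solution for three players (Shubik, 1982), and Safra and Samet (2004) constructed one for more players. His impossibility result has since been regarded as special to two players. The many-player solutions, however, look quite unlike the classical ones.

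**Example 1** *Three players divide a cake, so that the Pareto surface is $x_1+x_2+x_3=1$. Disagreement gives $d=(0,0,0)$. The Shapley–Shubik solution moves from $d$ to the point $y$ for which $(y_1,y_2,d_3)$, $(y_1,d_2,y_3)$ and $(d_1,y_2,y_3)$ all lie on the surface. It then repeats the step from $y$. Each player is assigned $\frac12,\frac14,\frac38,\frac5{16},\dots$ in turn, and the surface is reached only in the limit.*

In this example the limit is easy to write down. The question is whether some ordinal solution with the same virtues can be written down for all problems at once. Zhang and Zhang (2008) note that the familiar solutions all fail to be ordinal, and they criticize the many-player solutions as non-constructive. They propose logic as the language of ordinal bargaining. Logic also makes the question precise: *is there a first-order formula, with a predicate for feasibility, that defines an anonymous and efficient ordinal solution?*

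We allow the formula a generous vocabulary. It may quantify over real numbers, and so it may maximize, differentiate and solve finite systems of equations. It may use the operations of any o-minimal expansion of the real field. These operations need not be ordinal, provided that the final result is.

Our main result (Theorem 3) is that **for every $n\ge2$, no such formula defines a solution that is ordinal, anonymous, Pareto optimal and continuous** on the compact, comprehensive, non-level problems. Among continuous solutions with a finite definition in this sense, Shapley's obstruction is therefore present for every number of players. What changes at three players is that iteration can overcome it (Theorem 1).

The proof has two parts. We first show that the sensitivity of a definable, continuous, ordinal solution is carried by boundedly many points of the Pareto surface (Theorem 2). We then consider problems that are unchanged when the players are shifted cyclically. In such a problem the outcome must be the efficient point at which all players get the same utility. A count of equations and unknowns shows that, generically, finitely many points cannot determine this outcome.

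Section 2 sets up the model and defines definability. Section 3 constructs an ordinal solution by iteration. Section 4 derives the properties of definable solutions, and Section 5 proves the impossibility theorem and its consequence for bargaining procedures. Sections 6 and 7 discuss related work and open questions.

## 2. Representation of Bargaining Problems and Solutions

### 2.1 Preliminaries

We write $x\ge y$ if $x_i\ge y_i$ for all $i$, and $x\gg y$ if all these inequalities are strict. Unit vectors are denoted by $e_i$. The norm $\|\cdot\|$ is the supremum norm, both for vectors and for functions.

Let $\mathcal R$ be an expansion of $(\mathbb R,+,\times,<)$, with language $\mathcal L$. Formulas may contain real constants. The structure $\mathcal R$ is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. The real field is o-minimal, and remains so when the exponential function and all restricted analytic functions are added (Wilkie, 1996; van den Dries & Miller, 1994). We fix an o-minimal $\mathcal R$ and use the following standard facts (van den Dries, 1998).

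- **(O1)** In a definable family of subsets of $\mathbb R$, the number of boundary points is bounded.
- **(O2)** A definable function on an open set is $C^1$ on a dense open definable subset.
- **(O3)** A definable set with empty interior is nowhere dense and has measure zero. Hence, if finitely many definable sets cover a ball, one of them contains a ball.
- **(O4)** Definable maps do not increase dimension, and definable injections preserve it. If all fibers of a definable set over $\mathbb R^v$ have dimension at most $d$, then the set has dimension at most $v+d$.

### 2.2 Bargaining Problems

There are $n\ge2$ players, and the disagreement point is the origin.

**Definition 1** *A problem is a compact set $S\subseteq\mathbb R^n_+$ that contains a point $x\gg0$ and satisfies the following conditions:*

1. *(comprehensive) if $x\in S$ and $0\le y\le x$, then $y\in S$;*
2. *(non-level) if $x\in S$, $0\le y\le x$ and $y\ne x$, then $z\gg y$ for some $z\in S$.*

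*A problem is polyhedral if it is a finite union of convex polytopes. A solution is a function $F$ that assigns to each problem $S$ a point $F(S)\in S$.*

Convexity is not assumed, since changes of ordinal scale do not preserve it. In the terms of logic-based bargaining, one may read $x\in S$ as saying that the players' demands, taken down to the levels $x_1,\dots,x_n$ of their hierarchies, are jointly consistent. Here the levels form a continuum.

A point $x\in S$ is *efficient* if no other $z\in S$ satisfies $z\ge x$. By condition 2, this is the same as requiring that no $z\in S$ satisfies $z\gg x$. Problems are compared in the Hausdorff metric.

**Observation 1** *Let $S_\nu\to S$ be problems, let $x_\nu$ be efficient in $S_\nu$, and let $x_\nu\to x$. Then $x$ is efficient in $S$.*

**Proof:** Clearly $x\in S$. If $z\in S$ and $z\gg x$, then for large $\nu$ some point of $S_\nu$ near $z$ strictly dominates $x_\nu$. ¶

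An *ordinal transformation* is a map $h(x)=(h_1(x_1),\dots,h_n(x_n))$, where each $h_i$ is an increasing homeomorphism of $\mathbb R_+$. We consider four axioms.

- **(ORD)** $F(h(S))=h(F(S))$ for every ordinal transformation $h$.
- **(AN)** $F(\pi S)=\pi F(S)$ for every permutation $\pi$ of the players.
- **(PO)** $F(S)$ is efficient in $S$.
- **(CONT)** If $S_\nu\to S$, then $F(S_\nu)\to F(S)$.

### 2.3 Definable Solutions

Let $\mathcal L(S)$ be the language $\mathcal L$ with an additional $n$-ary predicate for the feasible set.

**Definition 2** *A solution $F$ is definable if there is a first-order formula $\varphi(x_1,\dots,x_n)$ of $\mathcal L(S)$ such that, for every polyhedral problem $S$, the point $F(S)$ is the only one that satisfies $\varphi$ in $(\mathcal R,S)$.*

Asking for correctness only on polyhedral problems makes our negative result stronger. The formulas in Section 3 will be correct on all problems.

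For example, the egalitarian solution is defined by

$$S(x)\wedge x_1=\dots=x_n\wedge\forall t\,\big(S(t,\dots,t)\to t\le x_1\big).$$

The Kalai–Smorodinsky solution, the lexicographic egalitarian rule and the maximization of the Nash product are also expressed by first-order formulas. The language has no operator for unbounded iteration, or for integration over the feasible set.

## 3. An Ordinal Solution by Iteration

We first show that the four axioms are compatible when $n\ge3$. The use of ordinal paths and of coordinatewise minima follows Safra and Samet (2004) and Samet and Safra (2005). We give a complete construction because we need continuity.

### 3.1 Solutions with a Chair

Let $\bar x_i=\max\{t:te_i\in S\}$. For $i\ne j$ and $t\in[0,\bar x_i]$, let $f_{ij}(t)$ be the largest $s$ with $te_i+se_j\in S$. It is the unique $s\ge0$ for which this point is efficient. The map $f_{ij}$ is strictly decreasing and has inverse $f_{ji}$, so it is a homeomorphism from $[0,\bar x_i]$ onto $[0,\bar x_j]$.

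Choose a player $k$, called the *chair*. For $t\in[0,\bar x_k]$ put

$$x_j(t)=f_{kj}(t)\quad(j\ne k),\qquad x_k(t)=\min_{i,j}f_{jk}\big(f_{ij}(f_{ki}(t))\big),\tag{1}$$

where the minimum is over ordered pairs of distinct players other than $k$. Such pairs exist because $n\ge3$. All coordinates are continuous and strictly decreasing in $t$. The path runs from $(\bar x_1,\dots,\bar x_n)\notin S$ to the origin, so it contains exactly one efficient point. We call this point $C^k(S)$.

**Lemma 1** *For $n\ge3$, the solution $C^k$ is definable and satisfies ORD, PO and CONT. Moreover, $C^k(S)\gg0$, and $C^{\pi(k)}(\pi S)=\pi C^k(S)$ for every permutation $\pi$.*

**Proof:** The point $C^k(S)$ is determined by finitely many conditions on finitely many bounded unknowns. Each condition says either that a certain point is efficient or that $x_k$ is the least of certain values on the chair's scale. These conditions are first-order and are preserved by ordinal transformations. By Observation 1 they are also preserved in limits. Since they determine a unique outcome, CONT follows.

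The only point of the path with a zero coordinate is the origin, which is not efficient. The statement about permutations is immediate from (1). ¶

### 3.2 The Solution

Let $B(S)$ be the coordinatewise minimum of $C^1(S),\dots,C^n(S)$. Then $B(S)\in S$ and $B(S)\gg0$. By Lemma 1, $B$ is definable and satisfies ORD, AN and CONT.

For $d\in S$, let $S_d=\{x\ge0:d+x\in S\}$. This set is $\{0\}$ if $d$ is efficient, and is a problem otherwise. With the convention $B(\{0\})=0$, define

$$T_S(d)=d+B(S_d).$$

This operator is defined by one formula of $\mathcal L(S)$. Its fixed points are exactly the efficient points of $S$.

**Theorem 1** *For $n\ge3$, the limit $F^*(S)=\lim_{r\to\infty}T_S^r(0)$ exists and is strictly positive. The solution $F^*$ satisfies ORD, AN, PO and CONT.*

**Proof:** We first check that $T_S(d)$ is jointly continuous in $S$ and $d$. Let $S_\nu\to S$ and $d_\nu\to d$, with $d_\nu\in S_\nu$. Every limit of points of the sets $(S_\nu)_{d_\nu}$ lies in $S_d$. This settles the case in which $d$ is efficient.

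Suppose that $d$ is not efficient. For $x\in S_d$ and $0\le\lambda<1$, the point $d+\lambda x$ is strictly dominated in $S$. Hence $\lambda x\in(S_\nu)_{d_\nu}$ for large $\nu$. Thus $(S_\nu)_{d_\nu}\to S_d$, and the continuity of $B$ applies.

The iterates increase within $S$, so they converge. The limit is a fixed point of $T_S$, which gives PO, and it is at least $B(S)\gg0$. Every iterate satisfies ORD and AN, and so does the limit.

Finally, let $S_\nu\to S$, and let $z$ be a limit point of $F^*(S_\nu)$. Since $F^*(S_\nu)\ge T^r_{S_\nu}(0)$, we have $z\ge T_S^r(0)$ for every $r$. Hence $z\ge F^*(S)$. As $z\in S$ and $F^*(S)$ is efficient, $z=F^*(S)$. ¶

## 4. Logical Properties of Definable Solutions

Throughout this section, $F$ is a definable solution that satisfies ORD and CONT. We study its first coordinate $F_1$.

Let $Q=[0,1]^n$. Let $\mathcal G$ be the set of functions $g:Q\to\mathbb R$ such that $-1<g(0)<0$ and

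$$s\le g(x+se_i)-g(x)\le3s$$

whenever $s\ge0$ and both points lie in $Q$. The set $\mathcal G$ is convex. For $g\in\mathcal G$, the set

$$S_g=\{x\in Q:g(x)\le0\}$$

is a problem. It is contained in $[0,-g(0)]^n$, and its efficient points are the zeros of $g$. The Hausdorff distance between $S_g$ and $S_{g'}$ is at most $\|g-g'\|$.

We call a polynomial $g$ *regular* if $-1<g(0)<0$ and all its partial derivatives take values in $(1,3)$ on $Q$.

**Theorem 2** *Let $F$ be a definable solution satisfying ORD and CONT. There is an integer $N$ with the following property. For every regular $g$, there are zeros $p^1,\dots,p^N\in Q$ of $g$ and real numbers $\mu_1,\dots,\mu_N$ such that, for each player $i$ and each $t\in(0,1)$,*

$$\sum_{k:\;p^k_i=t}\mu_k\,\partial_ig(p^k)=\begin{cases}1&\text{if }i=1\text{ and }t=F_1(S_g),\\0&\text{otherwise.}\end{cases}\tag{2}$$

Equation (2) says that, to first order, the equations $g(p^k)=0$ determine player 1's utility. One expects this of a solution given by finitely many equations, such as $C^k$. The theorem asserts it for formulas with arbitrary quantifiers and arithmetic. Its proof takes three lemmas.

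### 4.1 Sparse Dependence

We code polyhedral problems by finite relations. A *table* is a finite nonempty set $D$ of rows $(\ell,q,a,r)\in\mathbb R\times\mathbb R^n\times\mathbb R^n\times\mathbb R$. Each label $\ell$ that occurs in $D$ determines the polyhedron

$$\{x:\ a\cdot(x-q)+r\le0\text{ for every row }(\ell,q,a,r)\in D\}.$$

Let $S(D)$ be the union of these polyhedra. Membership in $S(D)$ is expressed by a single formula of $\mathcal L(D)$, whatever the number of rows. The real numbers that occur in $D$ are its *entries*.

The next lemma is a form of the natural-active collapse theorem of Benedikt and Libkin (2000a). We include the short proof.

**Lemma 2** *For every formula $\psi(\bar x)$ of $\mathcal L(D)$, there is a finite set $\Delta$ of $\mathcal L$-formulas $\delta(\bar x,\bar z)$ with the following property. For any table $D$, if two tuples satisfy the same formulas $\delta(\cdot,\bar a)$, where $\delta\in\Delta$ and $\bar a$ ranges over tuples of entries, then they agree on $\psi$.*

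**Proof:** We use induction on $\psi$. An atomic $\mathcal L$-formula serves as its own $\Delta$. For $D(\bar\tau(\bar x))$, take the formula $\bar\tau(\bar x)=\bar z$. For Boolean combinations, take unions.

Consider $\exists y\,\psi(\bar x,y)$, and let $\Delta$ work for $\psi$. By (O1), finitely many definable functions $f(\bar x,\bar z)$ list all boundary points of the sets $\{y:\delta(\bar x,y,\bar z)\}$, $\delta\in\Delta$. Include the zero function among them. Let $\theta$ range over the functions

$$\theta(\bar x,\bar z,\bar z')=\tfrac12\big(f(\bar x,\bar z)+f'(\bar x,\bar z')\big)+\epsilon,\qquad\epsilon\in\{-1,0,1\}.$$

Fix $\bar x$, and substitute entries for $\bar z$ and $\bar z'$ in all possible ways. The values of the functions $\theta$ include all the boundary points and a point of each complementary interval. Hence, if $\psi(\bar x,\cdot)$ has a witness, it has one of the form $\theta(\bar x,\bar a,\bar a')$. The formulas $\delta(\bar x,\theta(\bar x,\bar z,\bar z'),\bar z'')$ therefore work for $\exists y\,\psi$. ¶

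**Lemma 3** *There is an integer $K$, depending only on the formula that defines $F$, with the following property. Let $D(u)$ be given by a fixed list of rows whose entries are affine functions of $u$, where $u$ ranges over an open ball. Suppose that every $S(D(u))$ is a problem, and put $y(u)=F_1(S(D(u)))$. Then there is a point of the ball near which $y$ is $C^1$, and at which $dy$ is a linear combination of the differentials of at most $K$ entries.*

**Proof:** One formula $\psi(y)$ of $\mathcal L(D)$ defines $F_1(S(D))$ whenever $S(D)$ is a problem. Take $\Delta$ from Lemma 2, with parameter tuples of common length $K$.

The number $y(u)$ is a boundary point of some set $\{y:\delta(y,\bar a)\}$, where $\delta\in\Delta$ and $\bar a$ is a tuple of entries. Otherwise all nearby numbers would also satisfy $\psi$.

For the given list of rows, the function $y(u)$ is definable in $\mathcal R$. By (O2) and (O3), there is a smaller ball on which $y$ is $C^1$ and on which the same $\delta$ and the same entries $z_1(u),\dots,z_K(u)$ can be used throughout. Along a segment in this ball on which all the $z_l$ are constant, $y$ takes finitely many values, and so is constant. Thus $dy$ vanishes on $\bigcap_l\ker dz_l$, which means that it lies in the span of the $dz_l$. ¶

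### 4.2 Bounded Sensitivity

Lemma 3 bounds the number of coefficients in $dy$ but not their size. We now use ordinal invariance to bound their size.

**Lemma 4** *There is a constant $L$ such that $|F_1(S_g)-F_1(S_{g'})|\le L\|g-g'\|$ for all $g,g'\in\mathcal G$.*

**Proof:** Let $J$ be a finite set. For $s=(j,a)\in J\times\{1,3\}^n$, write $a^s=a$. For a vector $b=(b_s)$, define

$$g_b(x)=\min_{j\in J}\ \max_{a\in\{1,3\}^n}\big(a\cdot x+b_{j,a}\big).$$

On the open set $U=\{b:-1<g_b(0)<0\}$ we have $g_b\in\mathcal G$. Write $S_b$ for $S_{g_b}$, and put $\Phi(b)=F_1(S_b)$. The function $\Phi$ is continuous and is definable in $\mathcal R$.

Steps 1–3 show that $\|\nabla\Phi(b^0)\|_1\le L$ at every $b^0$ near which $\Phi$ is $C^1$, with $L$ depending only on $n$ and $K$. By density, we may assume that the coordinates of $b^0$ are linearly independent over $\mathbb Q$.

*Step 1: a family of ordinal transformations.* Let $M$ be a large integer. Consider parameters $b$ and $t=(t_{i,m})$ with

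$$\|b-b^0\|<\frac1M,\qquad\Big|t_{i,m}-\frac mM\Big|<\frac1{2M}\quad(1\le m\le M),$$

and put $t_{i,0}=0$. The *widths* $w_{i,m}=t_{i,m+1}-t_{i,m}$ are positive. Let $h^t_i$ send each $t_{i,m}$ to $m$, be affine between these points, and have slope 1 beyond $t_{i,M}$.

For $\kappa\in\{0,\dots,M-1\}^n$, the *cell* $\kappa$ is the box $\prod_i[t_{i,\kappa_i},t_{i,\kappa_i+1}]$. For large $M$ the cells cover $S_b$. Call the pair $(s,\kappa)$ *near* if

$$\big|a^s\cdot\kappa/M+b^0_s\big|\le6n/M.\tag{3}$$

On the cell $\kappa$, the function $a^s\cdot x+b_s$ differs from $a^s\cdot\kappa/M+b^0_s$ by less than $6n/M$. So if the pair is not near, this function has a constant sign on the cell, and the sign does not depend on $(b,t)$.

In the coordinates $z=h^t(x)$, the cell becomes $\kappa+[0,1]^n$. On it, the inequality $a^s\cdot x+b_s\le0$ reads

$$\sum_ia^s_iw_{i,\kappa_i}(z_i-\kappa_i)+r_{s,\kappa}\le0,\qquad\text{where}\quad r_{s,\kappa}=\sum_ia_i^st_{i,\kappa_i}+b_s.$$

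The problem $h^t(S_b)$ is a union of polytopes indexed by pairs $(j,\kappa)$. Among the inequalities that are not near, delete those that always hold. If one always fails, delete its polytope. We obtain a table for $h^t(S_b)$ whose entries are affine in $(b,t)$. Each nonconstant entry is a multiple of a width, or is $r_{s,\kappa}$ for a near pair.

*Step 2: a linear system.* By ORD, $y(b,t):=F_1(h^t(S_b))=h^t_1(\Phi(b))$. By (O3), there is a ball of parameters and an index $k$ such that $t_{1,k}\le\Phi(b)\le t_{1,k+1}$ on the ball. There we have

$$\Phi(b)-t_{1,k}=(y-k)\,w_{1,k}.$$

Differentiate at the point supplied by Lemma 3. This gives

$$d\Phi-dt_{1,k}=\sum_l\lambda_l\,dr_{s_l,\kappa^l}+\Omega,\tag{4}$$

where the sum has at most $K$ terms, all for near pairs, and $\Omega$ is a combination of the differentials of at most $K+1$ widths. Comparing the coefficients of $db$, we get

$$\nabla\Phi(b)=\sum_l\lambda_le_{s_l}.\tag{5}$$

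For each player $i$, join the indices $m$ and $m+1$ if $dw_{i,m}$ occurs in $\Omega$. This divides $\{0,\dots,M\}$ into intervals of length at most $K+1$, which we call *clusters*. Let $C$ be a cluster of player $i$ with $0\notin C$. Evaluate (4) on the direction that increases every $t_{i,m}$ with $m\in C$ at unit speed. Both $d\Phi$ and $\Omega$ vanish on this direction, so

$$\sum_{l:\;\kappa^l_i\in C}a^{s_l}_i\lambda_l=\begin{cases}-1&\text{if }i=1\text{ and }k\in C,\\0&\text{otherwise.}\end{cases}\tag{6}$$

After trivial equations are removed, (6) is a system $A\lambda=\beta$ with at most $K$ unknowns and at most $nK+1$ equations. The entries of $A$ lie in $\{0,1,3\}$, and those of $\beta$ lie in $\{0,-1\}$. There are only finitely many such systems. For each solvable one, fix a solution $\lambda^0$ and an integer basis of $\ker A$. Let $L$ bound the $\ell^1$-norms of all these vectors. It depends only on $n$ and $K$.

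*Step 3: the kernel does not affect the gradient.* Let $\nu$ be one of the chosen basis vectors of $\ker A$, and consider the sum $\sum_l\nu_l\,a^{s_l}\cdot\kappa^l$. Replace each $\kappa^l_i$ by the least element of its cluster. This changes the sum by at most $3n(K+1)L$. The new sum is zero: clusters containing 0 contribute nothing, and the other clusters contribute multiples of coordinates of $A\nu$. Together with (3), this gives

$$\Big|\Big(\sum_l\nu_le_{s_l}\Big)\cdot b^0\Big|\le\frac{\big(6n+3n(K+1)\big)L}{M}.$$

The vector $\sum_l\nu_le_{s_l}$ has integer coordinates and $\ell^1$-norm at most $L$. There are finitely many nonzero vectors of this kind, and none is orthogonal to $b^0$. For large $M$ the vector must therefore be zero.

We may thus replace $\lambda$ by $\lambda^0$ in (5). Hence $\|\nabla\Phi(b)\|_1\le L$ at some $b$ within $1/M$ of $b^0$. Letting $M\to\infty$ gives the bound at $b^0$.

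*Step 4: from gradients to $\mathcal G$.* By (O2) and (O3), the gradient bound holds outside a definable set of measure zero. Almost every small translate of a segment in $U$ meets this set in a null, and hence finite, set of points. The mean value theorem and continuity show that $\Phi$ is $L$-Lipschitz for $\|\cdot\|$ along every segment in $U$.

Now take $J$ to be a grid in $Q$ that contains 0. For $g\in\mathcal G$, put $b(g)_{j,a}=g(j)-a\cdot j$. Then

$$g_{b(g)}(x)=\min_{j\in J}\Big(g(j)+\sum_i\max\{x_i-j_i,\ 3(x_i-j_i)\}\Big).$$

This function is at least $g$ on $Q$ and equals $g$ on $J$. It therefore converges uniformly to $g$ as the mesh tends to zero.

Since $\mathcal G$ is convex, the segment from $b(g)$ to $b(g')$ lies in $U$. Also $\|b(g)-b(g')\|\le\|g-g'\|$. Hence

$$|\Phi(b(g))-\Phi(b(g'))|\le L\|g-g'\|.$$

The constant $L$ does not depend on $J$, so CONT completes the proof. ¶

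### 4.3 Finite Support

**Proof of Theorem 2:** Fix a regular $g$, and let $M$ be large. Divide $Q$ into cubes of side $1/M$. Divide each cube into $n!$ simplices, one for each increasing edge path from its lowest corner to its highest. For a vector $\gamma=(\gamma_v)$ of values at the grid points, let $I\gamma$ be the interpolant that is affine on each simplex.

Suppose that $|\gamma_v-g(v)|<M^{-2}$ for all $v$. Then $I\gamma-g$ has supremum norm $O(M^{-2})$ and Lipschitz constant $O(1/M)$. Hence $I\gamma\in\mathcal G$, with slopes bounded away from 1 and 3. Put $\Psi(\gamma)=F_1(S_{I\gamma})$.

On a simplex with lowest corner $q$, we have $I\gamma(x)=a\cdot(x-q)+\gamma_q$, where each $a_i$ has the form $M(\gamma_{v+e_i/M}-\gamma_v)$. So $S_{I\gamma}$ has a table in which every entry is an affine function of at most two coordinates of $\gamma$. By Lemma 3, we can choose $\gamma$ so that $\Psi$ is $C^1$ near $\gamma$ and at most $N=2K$ of the numbers

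$$\mu_v=-\partial\Psi/\partial\gamma_v$$

are nonzero. Lemma 4 gives $\sum_v|\mu_v|\le L$.

If $\mu_v\ne0$, then $I\gamma$ has a zero on a simplex containing $v$, since otherwise small changes of $\gamma_v$ would not change the problem. Thus $|g(v)|=O(1/M)$ whenever $\mu_v\ne0$.

Let $\xi_1,\dots,\xi_n$ be smooth functions with compact support in $(0,1)$, and put

$$h_i^\varepsilon(t)=t+\varepsilon\xi_i(t),\qquad\eta(x)=\sum_i\partial_ig(x)\,\xi_i(x_i).$$

For small $\varepsilon>0$, the map $h^\varepsilon$ is an ordinal transformation and $I\gamma\circ h^\varepsilon\in\mathcal G$. The corresponding problem is $(h^\varepsilon)^{-1}(S_{I\gamma})$. By ORD,

$$F_1(S_{I\gamma\circ h^\varepsilon})=\Psi(\gamma)-\varepsilon\,\xi_1(\Psi(\gamma))+O(\varepsilon^2).\tag{7}$$

Write $\hat\eta$ for the vector of values of $\eta$ on the grid. By differentiability,

$$\Psi(\gamma+\varepsilon\hat\eta)=\Psi(\gamma)-\varepsilon\sum_v\mu_v\,\eta(v)+o(\varepsilon).\tag{8}$$

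The two perturbed functions are close. The Lipschitz estimate for $I\gamma-g$ gives

$$I\gamma\circ h^\varepsilon=I\gamma+\varepsilon\eta+O(\varepsilon/M+\varepsilon^2),$$

while $I(\gamma+\varepsilon\hat\eta)=I\gamma+\varepsilon\eta+O(\varepsilon/M)$. Both estimates are uniform on $Q$, with constants depending only on $g$ and the $\xi_i$. By Lemma 4, the values in (7) and (8) differ by $O(\varepsilon/M+\varepsilon^2)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we obtain

$$\sum_v\mu_v\,\eta(v)=\xi_1(\Psi(\gamma))+O(1/M).$$

The points and weights on the left were chosen independently of the $\xi_i$. Let $M\to\infty$ along a subsequence on which they converge, adding points of weight zero if there are fewer than $N$. The limit points $p^k$ are zeros of $g$, and $\Psi(\gamma)\to F_1(S_g)$ by CONT. Therefore

$$\sum_k\mu_k\sum_i\partial_ig(p^k)\,\xi_i(p_i^k)=\xi_1(F_1(S_g))$$

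for all choices of the $\xi_i$. Take $\xi_i$ to be a narrow bump with value 1 at $t$, and the other functions to be zero. This gives (2). ¶

## 5. Game-theoretic Properties of Definable Solutions

### 5.1 Anonymity and Pareto Optimality

**Theorem 3** *For every $n\ge2$ and every o-minimal expansion $\mathcal R$ of the real field, no definable solution satisfies ORD, AN, PO and CONT.*

The proof uses anonymity only for the cyclic shift $\sigma(x)=(x_2,\dots,x_n,x_1)$. Let $g$ be regular with $g\circ\sigma=g$, and let $c\in(0,1)$ be the number with $g(c,\dots,c)=0$. Let $\omega$ be a primitive $n$-th root of unity. To each $p\in Q$ we attach a finitely supported complex function on $(0,1)$:

$$R_p(t)=\sum_{i:\;p_i=t}\omega^{i-1}\,\partial_ig(p).$$

Since $\partial_ig(\sigma p)=\partial_{i+1}g(p)$, with indices modulo $n$, we have

$$R_{\sigma p}=\omega^{-1}R_p.\tag{9}$$

In particular, $R_p=0$ unless the orbit of $p$ under $\sigma$ has $n$ points. Write $\mathbf 1_c$ for the indicator function of $\{c\}$.

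**Lemma 5** *For every $N$, there is a regular $\sigma$-invariant polynomial $g$ such that $\mathbf 1_c$ is not a complex linear combination of $N$ or fewer functions $R_p$, where the points $p$ are zeros of $g$ in $Q$.*

**Proof:** Let $V$ be the real vector space of $\sigma$-invariant polynomials of degree at most $2nN+1$. Its regular members form an open set, which contains $2\sum_ix_i-\frac12$. Call a regular $g\in V$ *bad* if such a combination exists. We show that the bad polynomials lie in a semialgebraic set of dimension less than $\dim V$.

*Step 1: the conditions on a bad polynomial.* Choose a representation

$$\mathbf 1_c=\sum_{k=1}^m\mu_kR_{p^k}$$

with $m$ minimal. Then $1\le m\le N$, all $\mu_k$ are nonzero, and the functions $R_{p^k}$ are linearly independent. By (9), the points $p^k$ lie in distinct orbits of size $n$.

Let $t_1,\dots,t_v$ be the distinct positive coordinates of these points. The number $c$ is among them, so we may take $t_1=c$. Put $t_0=0$, and record the *pattern* $\tau$ given by $p_i^k=t_{\tau(k,i)}$. Only finitely many patterns can occur.

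Write $G_{k,i}=\partial_ig(p^k)$. Let $H$ be the $m\times(v-1)$ matrix with entries

$$H_{k,j}=\sum_{i:\;\tau(k,i)=j}\omega^{i-1}G_{k,i}\qquad(2\le j\le v).$$

A vector $\mu'$ satisfies $\mu'H=0$ exactly when $\sum_k\mu_k'R_{p^k}$ is a multiple of $\mathbf 1_c$. By independence, this happens exactly when $\mu'$ is a multiple of $\mu$. Hence:

- **(a)** $g(t_1,\dots,t_1)=0$ and $g(p^1)=\dots=g(p^m)=0$;
- **(b)** $H$ has rank $m-1$, and its left kernel is spanned by a vector with no zero coordinate.

In particular, $m\le v$.

*Step 2: condition (b) has codimension at least $v-m$.* Fix $\tau$, and regard (b) as a semialgebraic condition on $G\in\mathbb R^{mn}$. Split the set it defines into finitely many pieces, according to a choice of $m-1$ independent columns of $H$. On one piece, the kernel vector $\mu$, normalized by $\mu_1=1$, is determined by those columns.

There are $v-m$ other columns. For each such column $j$, mark one position $(k,i)$ with $\tau(k,i)=j$. Different columns involve disjoint sets of positions, so no marked position affects $\mu$. In the equation $\sum_k\mu_kH_{k,j}=0$, the marked number $G_{k,i}$ has the nonzero coefficient $\mu_k\omega^{i-1}$. It is therefore determined by the unmarked numbers.

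Forgetting the marked coordinates is thus injective on the piece. By (O4), the piece has dimension at most $mn-(v-m)$.

*Step 3: counting.* Fix $\tau$ and distinct numbers $t_1,\dots,t_v\in(0,1)$. These determine the points $p^k$. We claim that the linear map

$$g\longmapsto\big(g(t_1,\dots,t_1),\ (g(p^k))_k,\ (\partial_ig(p^k))_{k,i}\big)$$

from $V$ to $\mathbb R^{1+m+mn}$ is onto.

The orbits of the $p^k$, together with the diagonal point, consist of $nm+1$ distinct points. By Hermite interpolation, values and gradients at these points can be prescribed by a polynomial $f$ of degree at most $2nm+1$. Prescribe the desired data at each $p^k$, zero data at the other points of its orbit, and $1/n$ times the desired value at the diagonal point. Then $\sum_{j=0}^{n-1}f\circ\sigma^j$ belongs to $V$ and has the desired data. This proves the claim.

For fixed $\tau$ and $t_1,\dots,t_v$, the polynomials satisfying (a) and (b) therefore have codimension at least

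$$(1+m)+(v-m)=v+1$$

in $V$. The numbers $t_1,\dots,t_v$ supply only $v$ parameters, and the conditions are semialgebraic jointly in these numbers and $g$. By (O4), the bad polynomials with pattern $\tau$ lie in a semialgebraic set of dimension at most $\dim V-1$. Finitely many such sets cannot cover a nonempty open set. ¶

**Proof of Theorem 3:** Suppose that $F$ is definable and satisfies the four axioms. Take $N$ from Theorem 2, and then take $g$ from Lemma 5. Since $\sigma S_g=S_g$, AN implies that all coordinates of $F(S_g)$ are equal. By PO, $F(S_g)=(c,\dots,c)$.

Multiply equation (2) for player $i$ by $\omega^{i-1}$, and sum over $i$. We obtain $\sum_k\mu_kR_{p^k}=\mathbf 1_c$, which contradicts the choice of $g$. ¶

### 5.2 Bargaining Procedures

A *definable procedure* has a fixed finite number of stages. At each stage the players observe all earlier moves and simultaneously choose real vectors of a fixed dimension. The nonempty sets of admissible moves and the final payoff vector are given by formulas of $\mathcal L(S)$ in the history. Sequential moves and early termination are special cases.

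The procedure *implements* $F$ if, for every problem $S$, the point $F(S)$ is its only subgame perfect equilibrium payoff in pure strategies.

**Corollary 1** *No definable procedure implements a solution that satisfies ORD, AN, PO and CONT.*

**Proof:** Let $E(\alpha)$ be the set of pure subgame perfect payoffs after the history $\alpha$. At a terminal history this set is definable. At any other history, the one-deviation principle shows that $x\in E(\alpha)$ if and only if both of the following hold:

1. $E(\alpha,a)$ is nonempty for every admissible profile $a$.
2. There is an admissible profile $a$ with $x\in E(\alpha,a)$ such that, for each player $i$ and each admissible move $a_i'$, some $x'\in E(\alpha,(a_i',a_{-i}))$ has $x_i'\le x_i$.

These conditions are first-order. By backward induction, the implemented solution is definable, contrary to Theorem 3. ¶

### 5.3 The Role of the Assumptions

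For $n\ge3$, four of the five requirements in Theorem 3 are individually indispensable.

| Requirement omitted | Solution satisfying the other four |
|---|---|
| Definability | the fixed-point solution $F^*$ |
| AN | the chaired solution $C^k$ |
| PO | the solution $B$ |
| ORD | the egalitarian solution |

All these solutions give every player more than the disagreement utility. The solution $C^k$ fails anonymity only by distinguishing its chair, since it commutes with every permutation that fixes $k$.

It also satisfies the weaker symmetry axiom of Nash, which requires equal utilities in problems invariant under *all* permutations. In such a problem all the maps $f_{ij}$ equal one involution $f$, and the path (1) is $(f(t),\dots,f(t))$. So AN cannot be replaced by this weaker axiom in Theorem 3.

We do not know whether CONT can be omitted.

## 6. Related Work

The closest earlier work is on ordinal solutions for many players. The three-player solution of Example 1 is described by Shubik (1982) and characterized by Kıbrıs (2012). Safra and Samet (2004) extend it to more players through another infinite sequence of points. Samet and Safra (2005) obtain a family of solutions from the ordinal paths of O'Neill, Samet, Wiener and Winter (2004), which are defined by differential equations. Theorem 1 belongs to this line of work. Theorem 3 shows that no continuous solution with the same axioms can be given by a formula of our language. We know of no earlier result of this kind for three or more players.

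Vidal-Puga (2015) gives a three-player game whose equilibrium outcomes approach the Shapley–Shubik solution as the players are given more time. Corollary 1 shows that, under our axioms, a definable game with a fixed number of stages cannot give exact implementation. It has an analogue in cake cutting, where Stromquist (2008) proved that no finite protocol guarantees a connected envy-free division for three players. His model allows any finite number of queries of a restricted form, whereas ours allows a fixed formula with unrestricted real quantifiers.

Our question comes from the logic-based model of Zhang and Zhang (2008). The core of their solution consists of the first $k$ levels of both demand hierarchies, where $k$ is as large as consistency with the common demands allows. This is an egalitarian choice in the level numbers. It is ordinal because, in a finite hierarchy, the number of a level can be recovered from the ordering by counting. Our theorem does not apply to finite hierarchies, or to solutions that use the content of the demands. It concerns solutions that see only which combinations of continuously varying levels are feasible.

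The logical tools come from constraint databases. Lemma 2 is due in substance to Benedikt and Libkin (2000a). The observation in Lemma 3 that an output is a boundary point defined from boundedly many entries underlies their study of safe queries (Benedikt & Libkin, 2000b). Lemma 5 is a transversality argument, and its comparison of points with relations is in the spirit of the predimension counts of Hrushovski (1993). The new steps are the passage from ordinal invariance to a Lipschitz bound, the finite support theorem, and the obstruction from cyclic symmetry.

## 7. Conclusion

We have studied continuous, anonymous and Pareto optimal ordinal solutions on compact, comprehensive, non-level problems. With two players, Shapley's result excludes them. With three or more, they exist and can be obtained by iterating one definable operator to a fixed point. For no number of players does such a solution have a first-order definition over an o-minimal structure.

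Three questions remain open. The first is whether Theorem 3 holds without continuity. The second is whether it holds for solutions defined only on convex problems, since Lemma 4 uses non-convex ones. The third is whether adding integration to the language is enough to replace iteration.
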